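# Asymptotic Optimality of the DGF Policy for Quickest Anomaly Detection: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential search for one anomalous process among $M$ processes, of which $K$ can be observed at a time, is revisited. Cohen and Zhao showed that their deterministic DGF policy minimizes the Bayes risk to first order as the sampling cost tends to zero. We give a short, self-contained proof of this theorem for all $M\ge2$ and $1\le K\le M$. The only condition on the normal and abnormal distributions is that both Kullback–Leibler divergences between them are positive and finite. The detection time is bounded through a one-step drift inequality for a single potential, with no use of last passage times, sampling frequencies or concentration bounds. Under the same condition, the argument also covers the Chernoff test and the case of a known number of anomalous processes.

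***Index Terms*—** Sequential detection, anomaly detection, active hypothesis testing, DGF policy, drift analysis.

## I. Introduction

A target is hidden in one of $M$ cells, and a decision maker probes $K$ of them at each time. A probe returns an independent sample from a density $g$ if the cell holds the target, and from a density $f$ otherwise. Each time step costs $c$, and naming the wrong cell costs $1$. The decision maker must choose where to probe and when to stop so that the expected total cost is small.

### A. A Deterministic Policy for Active Hypothesis Testing

This search is an instance of Chernoff's sequential design of experiments [2], which adds a choice of experiment to Wald's sequential testing [3]. Chernoff's test makes that choice at random. The DGF policy of Cohen and Zhao [1] instead ranks the cells by their sums of log-likelihood ratios (LLRs). It probes ranks $1,\dots,K$ or ranks $2,\dots,K+1$, according to a comparison of two Kullback–Leibler (KL) divergences. The main theorem of [1] states that this policy is asymptotically optimal as $c\to0$.

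The proof in [1] takes eleven lemmas. Most of the work goes into showing that the target soon takes the lead for good, and that the sum LLRs of the normal cells then stay close to one another.

### B. Main Results

We prove the same theorem, for the same policy, without establishing either property. We assume only that both KL divergences are positive and finite. Let $S_j(n)$ be the sum LLR of cell $j$, let the target be in cell $m$, and for $0<s<1$ put

$$
V_n=\sum_{j\ne m}e^{s(S_j(n)-S_m(n))}.
$$

Under DGF, the conditional mean of $V_{n+1}$ is below $V_n$ by at least a fixed *fraction* when the target leads, and by at least a fixed *amount* when it does not. This gives an explicit bound on the expected detection time for every $c\in(0,1)$. The optimal constant appears on letting $c\to0$ and then $s\to0$. The matching lower bound on the risk is proved in a single lemma.

Small changes to the argument give the optimality results of [1] for the Chernoff test and for a known number of targets. We do not treat an unknown number of targets.

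### C. Related Work

Randomized tests for general controlled sensing were analyzed in [2], [4], and Lalley and Lorden [5] gave a second-order analysis for a class of such problems. Huang, Cohen and Zhao [6] extended the deterministic approach of [1] to heterogeneous processes. Tsopelakos and Fellouris studied a more general anomaly model. They proved the optimality of randomized rules under finite KL divergences in [7], and of rank-based rules under a higher moment condition on the LLRs in [8]. Both papers first show that the estimated set of anomalies settles on the true one, and then control the sampling frequencies. The present proof has neither step.

The closest work in technique is that of Kartik, Nayyar and Mitra [9], [10] on fixed-horizon testing. The sum of $s$-th powers of likelihood ratios appears there. So do two observations used below: a greedy choice of experiment contracts this sum at least as fast as Chernoff's randomized choice, and small $s$ recovers the KL rate. The model of [9] has finite alphabets, and its authors suggest that special cases may extend to the sequential setting through Chernoff's lemmas. What we add is that, under DGF, the same sum also controls the steps at which the wrong cell leads. This is what makes a separate consistency proof unnecessary.

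A drift argument with two regimes and bounded increments was used for other policies by Naghshvar and Javidi [11]. The concave rescaling in our Lemma 4 is the device behind the variable drift theorem of Mitavskiy, Rowe and Cannings [12] and Johannsen [13]; see also [14]. Lemma 1 is a version of the standard converse by Wald's identity and change of measure (cf. [3], [7], [15]). Lemma 2 is the usual error bound, as in [1], [2]. All of these steps are proved in full below.

### D. Organization

Section II sets up the problem. Section III recalls the DGF policy, states the main theorem and compares its proof with the original one. Section IV deals with several targets, and Section V concludes. The proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

Fix $M\ge2$ and $1\le K\le M$. Hypothesis $H_m$ places the target in cell $m$ and has prior probability $\pi_m>0$. We write $\mathbf P_m$ and $\mathbf E_m$ for probability and expectation under $H_m$, and $\pi_{\min}=\min_m\pi_m$. The densities $f$ and $g$ are taken with respect to a common measure and satisfy

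$$
0<D(g\|f)<\infty,\qquad 0<D(f\|g)<\infty. \tag{1}
$$

This condition is implicit in [1], since it says exactly that the rate $I^*$ defined below is positive and finite. It implies that $f$ and $g$ vanish on the same set up to a null set, and that $\ell=\log(g/f)$ is integrable under both.

At time $n\ge1$, a set $\phi(n)$ of $K$ cells is selected on the basis of the past, possibly at random. Given the past and $\phi(n)$, the observations $y_j(n)$, $j\in\phi(n)$, are independent, with density $g$ for the target and $f$ for the normal cells. Let $\mathcal F_n$ denote the history up to time $n$, including any randomization used so far.

A strategy $\Gamma=(\tau,\delta,\boldsymbol\phi)$ consists of a stopping time $\tau$, a decision $\delta$ made at time $\tau$, and a selection rule. For convenience, the selection rule keeps running after $\tau$. The event $\{\delta=j\}$ is understood to include $\tau<\infty$.

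### B. Objective

Let $\alpha_m=\sum_{j\ne m}\mathbf P_m(\delta=j)$, $P_e=\sum_m\pi_m\alpha_m$ and $\mathbf E\tau=\sum_m\pi_m\mathbf E_m\tau$. The quantity to be minimized is the Bayes risk

$$
R(\Gamma)=P_e+c\,\mathbf E\tau,\qquad 0<c<1.
$$

### C. Notations

Let $\mathbf 1_j(n)$ be the indicator of $j\in\phi(n)$, and let

$$
S_j(n)=\sum_{t=1}^n \ell(y_j(t))\,\mathbf 1_j(t),\qquad S_j(0)=0.
$$

List the cells as $m^{(1)}(n),\dots,m^{(M)}(n)$ in decreasing order of $S_j(n)$, with ties broken in any way on the basis of $\mathcal F_n$. We call $m^{(1)}(n)$ the *leader*. The gap between the two largest sum LLRs is denoted by $\Delta S(n)$.

For $x\in\{0,1\}$, put

$$
I(x)=xD(g\|f)+\frac{K-x}{M-1}D(f\|g).
$$

The rate function of [1] is

$$
I^*=I^*(M,K)=\begin{cases}I(1),&K=M,\\ \max\{I(0),I(1)\},&K<M.\end{cases}
$$

Set $u=1$ if $K=M$ or $D(g\|f)\ge D(f\|g)/(M-1)$, and $u=0$ otherwise. Then $I^*=I(u)$ and $0\le K-u\le M-1$.

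## III. The Deterministic DGF Policy

### A. The DGF Policy

The selection rule of [1] is

$$
\phi(n+1)=\begin{cases}\{m^{(1)}(n),\dots,m^{(K)}(n)\},&u=1,\\ \{m^{(2)}(n),\dots,m^{(K+1)}(n)\},&u=0.\end{cases} \tag{2}
$$

In words, it probes the leader if $u=1$, together with the $K-u$ highest-ranked other cells. The stopping and decision rules are

$$
\tau=\inf\{n:\Delta S(n)\ge-\log c\},\qquad \delta=m^{(1)}(\tau). \tag{3}
$$

### B. Performance Analysis

**Theorem 1 (Cohen and Zhao [1, Theorem 1]).** *Let $M\ge2$ and $1\le K\le M$, let all $\pi_m$ be positive, and assume (1). Then the Bayes risk $R^*$ of the DGF policy satisfies*

$$
R^*\sim\frac{-c\log c}{I^*(M,K)}\sim\inf_\Gamma R(\Gamma)\qquad\text{as }c\to0,
$$

*where $\sim$ means that the ratio tends to one.*

*Proof.* The complete proof is in Appendix A, and its outline is as follows. Lemma 1 shows that every strategy has risk at least $-c\log c/I^*-O(c)$. Lemma 2 shows that DGF has $P_e=O(c)$. Lemma 3 is the drift inequality

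$$
\mathbf E_m[V_{n+1}\mid\mathcal F_n]\le V_n-\min\{\gamma V_n,\kappa\},
$$

where $\gamma,\kappa>0$ depend on $s$ but not on $c$. Lemma 4 turns it into $\mathbf E_m\tau\le-(s/\gamma)\log c+O(1)$ for each fixed $s$. Finally, $\gamma/s\to I^*$ as $s\to0$. ∎

### C. Comparison with the Original Proof and with the Chernoff Test

*1) The original proof.* In [1], the detection time is split at three last passage times. The three pieces, and the spread of the normal cells' sum LLRs, are controlled by large deviation estimates in Lemmas 6–11 of that paper. Lemmas 3 and 4 below replace all six.

The spread needs no control because imbalance among the normal cells only helps: it puts more of $V_n$ on the cells that DGF probes. The time of the last change of leader is not needed either, because the drift inequality holds whichever cell leads.

The proof also uses less integrability. The Chernoff bounds in [1, Lemma 3] require $\int g^{1+s}f^{-s}$ and $\int f^{1+s}g^{-s}$ to be finite for some $s>0$, which (1) does not imply. Here the only exponential moments are $\int f^sg^{1-s}$ with $0\le s\le1$, and these never exceed one.

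*2) The Chernoff test.* In the form given in [1] for this problem, the Chernoff test probes the leader if $u=1$, together with a uniformly random set of $K-u$ other cells. It stops and decides by (3).

**Theorem 2 ([1, Theorem 2]).** *Under the assumptions of Theorem 1, the Bayes risk of the Chernoff test is also asymptotic to $-c\log c/I^*(M,K)$ as $c\to0$.*

*Proof.* See Appendix B. ∎

## IV. Extension to Multiple Anomalous Processes

Suppose that there are exactly $L$ targets, where $1\le L<M$ is known, and that every set of $L$ cells has positive prior probability. A decision is correct if it names the whole target set. The number $x$ of targets among $K$ probed cells lies between $\max\{0,K-M+L\}$ and $\min\{K,L\}$. Put

$$
I_L(x)=\frac{x}{L}D(g\|f)+\frac{K-x}{M-L}D(f\|g).
$$

In this setting, let $u$ be the upper end of the range of $x$ if $D(g\|f)/L\ge D(f\|g)/(M-L)$, and the lower end otherwise. Then $u$ maximizes $I_L$ over the range, and $I_L(u)$ is the rate $I^*(M,K,L)$ of [1].

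The four cases that define the DGF(L) policy in [1] amount to probing the ranks $L-u+1,\dots,L-u+K$. The policy stops once the sum LLRs at ranks $L$ and $L+1$ differ by at least $-\log c$, and it declares the top $L$ cells.

**Theorem 3 ([1, Theorem 3]).** *In this setting, and under (1), the Bayes risk $R^*$ of DGF(L) satisfies*

$$
R^*\sim\frac{-c\log c}{I^*(M,K,L)}\sim\inf_\Gamma R(\Gamma)\qquad\text{as }c\to0.
$$

*Proof.* See Appendix C. ∎

## V. Conclusion

For positive and finite KL divergences, the asymptotic optimality of the DGF policy was derived from two features of its selection rule. The policy probes the strongest rivals of the leader, which yields the optimal rate when the leader is the target. It also always probes one of the two top cells, which guarantees progress when the leader is not the target. One potential measures both effects.

## VI. Appendix

### A. Proof of Theorem 1

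The selection rule is the same under all hypotheses, so the likelihood ratio of $H_j$ to $H_m$ on $\mathcal F_n$ is $e^{S_j(n)-S_m(n)}$. Summing over the events $\{\tau=n\}$ gives, for every $\mathcal F_\tau$-measurable $Z\ge0$,

$$
\mathbf E_m\big[Z\,e^{S_j(\tau)-S_m(\tau)};\ \tau<\infty\big]=\mathbf E_j[Z;\ \tau<\infty]. \tag{4}
$$

#### 1) The Lower Bound on the Bayes Risk

**Lemma 1.** *Every strategy $\Gamma$ satisfies*

$$
R(\Gamma)\ge\frac{c}{I^*}\left(\log\frac{\pi_{\min}I^*}{2c}-1\right).
$$

*Proof.* We may assume that $\mathbf E_m\tau<\infty$ for all $m$, since otherwise the risk is infinite. Fix $m$ and let

$$
X_n=\frac1{M-1}\sum_{j\ne m}\big(S_m(n)-S_j(n)\big).
$$

Under $H_m$, given $\mathcal F_{n-1}$ and $\phi(n)$, the increment $X_n-X_{n-1}$ has mean $I(\mathbf 1_m(n))\le I^*$. (If $K=M$, then $\mathbf 1_m(n)=1$.) Its conditional absolute mean is bounded by a constant, and $\{\tau\ge n\}\in\mathcal F_{n-1}$. Fubini's theorem therefore gives

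$$
\mathbf E_mX_\tau=\sum_{n\ge1}\mathbf E_m[X_n-X_{n-1};\ \tau\ge n]\le I^*\,\mathbf E_m\tau. \tag{5}
$$

Let $h$ be a real number and put $Y=h\,\mathbf 1\{\delta=m\}$. Since $x\le e^x$ for all real $x$,

$$
S_m(\tau)-S_j(\tau)\ge Y-e^{Y}e^{S_j(\tau)-S_m(\tau)}.
$$

For $j\ne m$, identity (4) shows that the subtracted term has $\mathbf P_m$-mean

$$
\mathbf E_je^Y\le1+e^h\alpha_j\le1+e^hP_e/\pi_{\min}.
$$

Averaging over $j\ne m$, taking expectations and using (5), we get

$$
I^*\,\mathbf E_m\tau\ge h(1-\alpha_m)-1-e^hP_e/\pi_{\min}.
$$

Now average over $m$ with weights $\pi_m$, and use $h\le e^h/\pi_{\min}$:

$$
I^*\,\mathbf E\tau+\frac{2e^h}{\pi_{\min}}P_e\ge h-1.
$$

For $h=\log\big(\pi_{\min}I^*/(2c)\big)$, the left side equals $I^*R(\Gamma)/c$. ∎

#### 2) Asymptotic Optimality of the DGF Policy

**Lemma 2.** *With any selection rule, the rules (3) give $P_e\le(M-1)c$.*

*Proof.* Let $j\ne m$. On $\{\delta=j\}$ we have $e^{S_j(\tau)-S_m(\tau)}\ge1/c$. Thus (4) with $Z=\mathbf 1\{\delta=j\}$ gives $\mathbf P_m(\delta=j)\le c$. Sum over $j\ne m$ and average over $m$. ∎

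Fix $s\in(0,1)$ and define

$$
p=1-\int g\,e^{-s\ell}=1-\int f^sg^{1-s},\qquad
q=1-\int f\,e^{s\ell}=1-\int g^sf^{1-s}.
$$

The two densities are different and have the same support, so $p,q\in(0,1)$ by the weighted AM–GM inequality. Hence the constants

$$
\gamma=1-(1-up)\left(1-\frac{K-u}{M-1}\,q\right),\qquad \kappa=\min\{p,q\} \tag{6}
$$

are positive. Fix the true hypothesis $H_m$ and write

$$
w_j(n)=e^{s(S_j(n)-S_m(n))},\qquad V_n=\sum_{j\ne m}w_j(n).
$$

**Lemma 3.** *Under the DGF policy, for all $n\ge0$,*

$$
\mathbf E_m[V_{n+1}\mid\mathcal F_n]\le V_n-\min\{\gamma V_n,\kappa\}.
$$

*Proof.* The new observations are independent, so for each $j\ne m$,

$$
\mathbf E_m[w_j(n+1)\mid\mathcal F_n,\phi(n+1)]=w_j(n)\,(1-p)^{\mathbf 1_m(n+1)}\,(1-q)^{\mathbf 1_j(n+1)}. \tag{7}
$$

In particular, no term of $V_n$ increases in conditional mean. Under DGF, $\phi(n+1)$ is determined by $\mathcal F_n$.

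***Case 1:*** *Cell $m$ is the leader.* By (2), $\mathbf 1_m(n+1)=u$, and the probed normal cells carry the $K-u$ largest of the $M-1$ terms $w_j(n)$. These terms sum to at least $\frac{K-u}{M-1}V_n$. Summing (7) over $j$ gives

$$
\mathbf E_m[V_{n+1}\mid\mathcal F_n]\le(1-up)\left(V_n-q\,\frac{K-u}{M-1}V_n\right)=V_n-\gamma V_n.
$$

***Case 2:*** *Cell $m$ is not the leader.* By (2), some cell $k$ of rank $1$ or $2$ is probed. If $k=m$, let $j$ be the leader. If $k\ne m$, let $j=k$, which is ranked above $m$ because $m$ has rank at least $2$. Either way, $w_j(n)\ge1$ and at least one of the cells $j,m$ is probed. By (7), this term decreases in conditional mean by at least $\kappa w_j(n)\ge\kappa$, and no other term increases. ∎

**Lemma 4.** *Under the DGF policy, for all $c,s\in(0,1)$ and all $m$,*

$$
\mathbf E_m\tau\le\frac{-s\log c+1+\log(M-1)}{\gamma}+\frac{M-1}{\kappa}. \tag{8}
$$

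*Proof.* For $v\ge0$ define

$$
\psi(v)=\int_0^v\left(\frac1{\gamma\max\{x,c^s\}}+\frac1\kappa\right)dx.
$$

This function is nonnegative, increasing and concave. It lies below its tangent at $V_n$, so Lemma 3 gives

$$
\mathbf E_m[\psi(V_{n+1})\mid\mathcal F_n]\le\psi(V_n)-\psi'(V_n)\min\{\gamma V_n,\kappa\}. \tag{9}
$$

If $\tau>n$, then $S_m(n)-\max_{j\ne m}S_j(n)\le\Delta S(n)<-\log c$. Hence $V_n>c^s$ and $\psi'(V_n)=1/(\gamma V_n)+1/\kappa$. The subtracted term in (9) is thus at least $1$ on $\{\tau>n\}$, and it is nonnegative everywhere. Taking expectations,

$$
\mathbf E_m\psi(V_{n+1})+\mathbf P_m(\tau>n)\le\mathbf E_m\psi(V_n).
$$

Since $\psi\ge0$ and $V_0=M-1$, telescoping yields

$$
\mathbf E_m\tau=\sum_{n\ge0}\mathbf P_m(\tau>n)\le\psi(M-1),
$$

and $\psi(M-1)$ is the right side of (8). ∎

*Completion of the proof of Theorem 1.* By Lemmas 1, 2 and 4, for each fixed $s\in(0,1)$,

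$$
\frac1{I^*}\le\liminf_{c\to0}\frac{\inf_\Gamma R(\Gamma)}{-c\log c}\le\limsup_{c\to0}\frac{R^*}{-c\log c}\le\frac s\gamma. \tag{10}
$$

The policy does not depend on $s$, so we may let $s\to0$. By concavity in $s$, the quotient $(1-e^{-s\ell})/s$ lies between $1-e^{-\ell}$ and $\ell$, and it tends to $\ell$. Both bounds are integrable under $g$, so dominated convergence gives $p/s\to D(g\|f)$. Exchanging $f$ and $g$ gives $q/s\to D(f\|g)$. By (6),

$$
\frac\gamma s\longrightarrow uD(g\|f)+\frac{K-u}{M-1}D(f\|g)=I^*.
$$

Since $\inf_\Gamma R(\Gamma)\le R^*$, both ratios in (10) converge to $1/I^*$. ∎

### B. Proof of Theorem 2

The selection rule enters Appendix A only through Lemma 3. For the Chernoff test, average (7) over the random set $\phi(n+1)$.

In Case 1, $\mathbf 1_m(n+1)=u$ and each normal cell is probed with probability $(K-u)/(M-1)$. The conditional mean of $V_{n+1}$ is then exactly $(1-\gamma)V_n$.

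In Case 2, let $j$ be the leader, so that $w_j(n)\ge1$. If $u=1$, cell $j$ is probed. If $u=0$, cell $m$ is probed with probability $K/(M-1)$.

Lemma 3 therefore holds with $\kappa/(M-1)$ in place of $\kappa$, and (10) is unchanged. ∎

### C. Proof of Theorem 3

Let $T$ be the true target set. The likelihood ratio of another set $T'$ of $L$ cells to $T$ is

$$
\exp\Big(\sum_{j\in T'\setminus T}S_j(n)-\sum_{i\in T\setminus T'}S_i(n)\Big), \tag{11}
$$

and (4) holds with this ratio. We go through the four lemmas in turn.

*Lower bound.* In Lemma 1, take as rivals the $L(M-L)$ sets obtained by exchanging one $i\in T$ for one $j\notin T$. Let $X_n$ be the average of $S_i(n)-S_j(n)$ over these pairs. When $x$ targets are probed, its increment has mean $I_L(x)\le I_L(u)$. The rest of the proof applies with $Y=h\,\mathbf 1\{\delta=T\}$ and $I^*=I_L(u)$.

*Error probability.* When $T'\ne T$ is declared, the ratio (11) at time $\tau$ is at least $1/c$. As in Lemma 2, $P_e\le\big(\binom ML-1\big)c$.

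*Drift.* Keep $p$, $q$ and $\kappa$, and put

$$
V_n=\sum_{i\in T,\ j\notin T}e^{s(S_j(n)-S_i(n))}=\Big(\sum_{i\in T}e^{-sS_i(n)}\Big)\Big(\sum_{j\notin T}e^{sS_j(n)}\Big),
$$

$$
\gamma=1-\Big(1-\frac uL\,p\Big)\Big(1-\frac{K-u}{M-L}\,q\Big).
$$

Each term of the double sum obeys (7) with $i$ in place of $m$.

If the top $L$ cells form $T$, the policy probes the cells carrying the $u$ largest terms of the first factor and the $K-u$ largest terms of the second. The two factors are updated independently given $\mathcal F_n$, so $\mathbf E_T[V_{n+1}\mid\mathcal F_n]\le(1-\gamma)V_n$.

Otherwise, some normal cell $j$ has rank at most $L$, and some target $i$ has rank at least $L+1$. Since $0\le u\le K$, the policy probes a cell $k$ of rank $L$ or $L+1$. If $k$ is normal, then $S_k(n)\ge S_i(n)$. If $k$ is a target, then $S_j(n)\ge S_k(n)$. In both cases, a term of size at least $1$ involves a probed cell, so $V_n$ decreases in conditional mean by at least $\kappa$. The inequality of Lemma 3 thus holds.

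*Detection time.* The difference $\min_{i\in T}S_i(n)-\max_{j\notin T}S_j(n)$ equals the gap between ranks $L$ and $L+1$ if the top $L$ cells form $T$, and it is nonpositive otherwise. So $V_n>c^s$ on $\{\tau>n\}$, and Lemma 4 holds with $V_0=L(M-L)$ in place of $M-1$. Finally, $\gamma/s\to I_L(u)$, and the theorem follows as in (10). ∎
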